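# How Smooth Can a Fair Representation Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair representation learning protects groups from an untrusted data user, but it may harm individuals by pulling similar records apart. We ask how much of this harm is unavoidable. Suppose the data lie in the unit ball of $\mathbb R^d$, and a deterministic representation may move records by $\rho$ and stretch distances by a factor $L$. As the two groups approach each other in earthmover distance, the best statistical parity that can be guaranteed tends to exactly
$$1-\Big(1-\frac{1-\rho}{L}\Big)^d .$$
Stretch linear in the dimension is therefore necessary, and we show that it is sufficient. Randomization removes the need for any stretch, at a price of order $\sqrt d$ in reconstruction error. We find the exact constant in this price. It is attained by uniform noise on a ball, and no representation fitted to the data improves on it in the worst case.

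## 1 Introduction

Decisions about loans, jobs and bail are often made by organizations that cannot be relied upon to make them fairly. In the governance model of McNamara, Ong, and Williamson (2019), a *data producer* cleans each record before a *data user* sees it. A *data regulator* can then bound the discrimination available to any user, however adversarial.

Those authors also identify a cost for individual fairness. An honest user may choose a rule that treats similar records similarly, yet treat similar people differently because cleaning has separated their records. Their Theorem 4 bounds this cost for a given representation, with an additive allowance of twice a reconstruction error threshold. The allowance does not shrink as two people become more alike.

This suggests a question. *Can the producer protect groups from every adversarial user, preserve individual fairness for every honest user, and keep the data nearly intact?* When the groups are far apart, even the first and last goals conflict. We therefore concentrate on groups that are close, where one might expect all three goals to be compatible.

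### 1.1 Contributions of This Paper

**Scientific significance:** We find a conflict between group and individual fairness that persists when the groups are arbitrarily close. Its source is the dimension of the data, and it takes different forms for deterministic and stochastic representations.

**Policy significance:** A regulator who requires deterministic cleaning cannot always demand all three goals. Stochastic cleaning meets them whenever the groups are sufficiently close.

**Novel technical results:** For deterministic representations (Section 4), we give the exact minimax trade-off (Theorem 1). We extend its lower bound to average reconstruction error (Theorem 2) and to groups of different dimensions (Theorem 3). We then show that stretch of order $d$ suffices (Theorem 4).

For stochastic representations (Section 5), we find the optimal constant when no stretch is allowed (Theorem 5). We also show that no fixed stretch eliminates the dependence on dimension (Theorem 6).

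Each theorem is followed by the idea of its proof. Appendix A collects the results and Appendix B proves them.

## 2 Background

Dwork et al. (2012) formulate individual fairness as a Lipschitz condition. They bound the statistical parity of a *Lipschitz* classifier by the earthmover distance between the groups. An adversarial user need not be Lipschitz, so that bound does not protect against one.

Fair representations go back to Zemel et al. (2013). Transport methods align the groups while moving records as little as possible (Feldman et al. 2015; Gordaliza et al. 2019). Randomization has been used to improve accuracy (Agarwal and Deshpande 2022) and to certify fairness from samples (Gitiaux and Rangwala 2021).

The closest work on our question is by Xu and Strohmer (2024). For rules that may read the sensitive variable, they show that Pareto-optimal parity-constrained regression is generally incompatible with Lipschitz individual fairness. They also give conditions for compatibility with an additive relaxation. Their question is whether the unconstrained optimum is smooth. Ours is how well the best smooth representation can do, and we know of no earlier sharp answer.

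Our dimension factors have relatives in metric geometry. Random partitions of Euclidean space have separation modulus of order $\sqrt d$ (Charikar et al. 1998) and padding modulus of order $d$, the latter by a volume argument (see Naor 2021). Theorem 1 also compares volumes, but its cells need not be separated by any fixed distance.

Geng et al. (2019) study optimal additive noise for total variation privacy in one dimension, where uniform noise is optimal at high privacy. Theorem 5 concerns higher dimensions and does not assume that the mechanism is additive or independent of the data.

## 3 Smooth vs Unconstrained Representations

### 3.1 Group Fairness and Reconstruction Error

The input is $X\in\mathbb R^d$, with Euclidean norm $|\cdot|$. The sensitive variable $S$ is uniform on $\{0,1\}$. The law $P_s$ of $X$ given $S=s$ has bounded support and is known to the producer. The earthmover distance $W_1(\mu,\nu)$ is the least value of $\mathbb E|Z-Z'|$ over couplings of $\mu$ and $\nu$. We write $W:=W_1(P_0,P_1)$.

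A *deterministic representation* is a Borel map $f:\mathbb R^d\to\mathbb R^d$. A *stochastic representation* is a Markov kernel, whose random output we also write as $f(x)$. For a hypothesis $g:\mathbb R^d\to[0,1]$, let $(g\circ f)(x):=\mathbb E\,g(f(x))$.

**Definition 1** (Statistical parity of optimal adversary).
$$SP^*(f):=\sup_g\big(\mathbb E[g(f(X))\mid S=1]-\mathbb E[g(f(X))\mid S=0]\big).$$

This is the total variation distance between the two cleaned distributions.

**Definition 2** (Reconstruction error). *The average reconstruction error of $f$ is $\mathbb E|X-f(X)|$. Its large reconstruction error rate is*
$$LR_\rho(f):=\max_s\,p(|X-f(X)|>\rho\mid S=s).$$

If $SP^*(f)=0$, the triangle inequality for $W_1$ shows that the average reconstruction error is at least $W/2$. Thus $W$ is the natural scale for reconstruction error.

### 3.2 Individual Fairness

We measure the individual fairness of a hypothesis $h$ by its Lipschitz constant $\operatorname{Lip}(h)$.

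**Definition 3** (Stretch). *A representation has stretch at most $L$ if $\operatorname{Lip}(h\circ f)\le L\operatorname{Lip}(h)$ for every Lipschitz $h:\mathbb R^d\to[0,1]$.*

Stretch one means that cleaning has no cost for individual fairness. For deterministic $f$, the definition says that $f$ is $L$-Lipschitz. For stochastic $f$, Kantorovich duality (Villani 2009) shows that it says
$$W_1(\operatorname{law}f(x),\operatorname{law}f(y))\le L|x-y|\quad\text{for all }x,y.$$

Our main lower bound also allows the producer to give up on some individuals.

**Definition 4** (Exception rate). *For deterministic $f$, let $EX_L(f)$ be the infimum of $\max_sP_s(B)$ over Borel sets $B$ outside which $f$ is $L$-Lipschitz.*

The individual unfairness of McNamara, Ong, and Williamson counts independently drawn pairs. We count individuals, because two independent draws are rarely similar.

## 4 Costs of Deterministic Representations

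Throughout this section representations are deterministic, $\mathbb B$ is the closed unit ball, $L\ge1$, $0<\rho<1$, and
$$q:=(1-\rho)/L .$$

### 4.1 The Exact Trade-off

**Theorem 1** (Minimax cost of smoothness).

*(a) If $P_0$ is uniform on $\mathbb B$ and $P_1$ has finite support, then every $f$ satisfies*
$$SP^*(f)+EX_L(f)+LR_\rho(f)\ge1-(1-q)^d .$$

*(b) For any $P_0,P_1$ on $\mathbb B$ with $W\le\rho^2$, some $L$-Lipschitz $f$ has $LR_\rho(f)=0$ and*
$$SP^*(f)\le1-(1-q)^d+2d\sqrt W .$$

*(c) With the supremum taken over distributions on $\mathbb B$,*
$$\lim_{w\downarrow0}\ \sup_{W\le w}\ \inf_f\,\big[SP^*(f)+EX_L(f)+LR_\rho(f)\big]=1-(1-q)^d .$$
*The limit is the same if both distributions must have finite support.*

*Proof idea.* On the records that it successfully hides, $f$ takes finitely many values. For $t<1/L$, the map $x\mapsto x-tf(x)$ translates the corresponding pieces, without overlap, into a smaller ball. Comparing volumes gives (a). A contraction composed with a staircase in each coordinate gives (b). □

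For an example of (a), let the two groups have the same uniform distribution, except that the records of one group have been finely rounded. Rounding everybody gives exact parity with negligible error. Yet for $d=110$, the dimension of the Adult data in the experiments of McNamara, Ong, and Williamson, the bound exceeds $0.9999$ at $\rho=0.1$ and $L=10$. It falls to $0.1$ only at $L\approx940$. These figures describe the worst case in that dimension, not that dataset.

The objective proposed by those authors uses average reconstruction error, for which we have the following counterpart.

**Theorem 2** (Cost for average reconstruction error). *In the setting of Theorem 1(a), every $f$ satisfies*
$$SP^*(f)+EX_L(f)+\frac{\mathbb E[\,|X-f(X)|\mid S=0]}{\mathbb E[\,|X|\mid S=0]}\ \ge\ 1-\frac{L\ln2}{d}.$$

*Proof idea.* We use the same map, and compare first moments instead of volumes. □

Releasing the raw data makes this sum equal to one, and so does replacing every record by zero. When $L\ll d$, no representation does appreciably better.

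### 4.2 Groups of Different Dimensions

The obstruction remains when the second group is merely of lower dimension. Let $\mathrm{KL}(a\|q):=a\ln\frac aq+(1-a)\ln\frac{1-a}{1-q}$.

**Theorem 3** (Cost of a dimension mismatch). *Let $k$ be an integer with $1\le k<qd$. Let $P_0$ be uniform on $\mathbb B$, and let $P_1$ be supported on a compact set of zero $(k+1)$-dimensional Hausdorff measure. Every $L$-Lipschitz $f$ satisfies*
$$SP^*(f)+LR_\rho(f)\ge1-e^{-d\,\mathrm{KL}(k/d\,\|\,q)} .$$
*Conversely, there are such $P_1$ and $f$ with $LR_\rho(f)=0$, with $W$ arbitrarily small, and with $SP^*(f)$ at most $p(\mathrm{Bin}(d,q)>k)$ plus an arbitrarily small amount.*

*Proof idea.* The derivative of $f$ has rank at most $k$ on the hidden records. This bounds the Jacobian of $x-tf(x)$ from below. Optimizing $t$ produces the Chernoff bound for a binomial variable. □

The exponent is sharp, since $p(\mathrm{Bin}(d,q)\le k)\ge e^{-d\,\mathrm{KL}(k/d\|q)}/(d+1)$. In particular, stretch below $(1-\rho)d/(2k)$ forces $SP^*+LR_\rho\ge1-e^{-k/4}$.

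### 4.3 Sufficient Stretch

**Theorem 4** (Linear stretch gives dimension-free error). *For any $P_0,P_1$ and $0<\epsilon<1$, some $f$ with stretch at most $113\,d/\epsilon^2$ satisfies $SP^*(f)\le\epsilon$ and $|x-f(x)|\le7W/\epsilon$ for all $x$.*

*Proof idea.* We partition the data into cells so that few records are near a boundary. An optimal flow between the cells lives on a forest, which we cut into small, nearly balanced clusters. We collapse each cluster and interpolate near the boundaries. □

For fixed $\epsilon$, Theorems 1 and 4 show that the least stretch guaranteeing parity $\epsilon$ with error $O(W)$ is $\Theta(d)$.

## 5 Benefits of Stochastic Representations

Let $v_d$ be the volume of the unit ball in $\mathbb R^d$, and set
$$\kappa_d:=\frac{d}{d+1}\cdot\frac{v_{d-1}}{v_d}\sim\sqrt{\frac d{2\pi}} .$$

### 5.1 No Cost for Individual Fairness

Adding independent noise has stretch one, but makes no use of the producer's knowledge of the groups. In the worst case, that knowledge cannot improve even the constant in the resulting guarantee.

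**Theorem 5** (Optimal constant at stretch one). *Let $d\ge2$ and $R>0$.*

*(a) Adding uniform noise on the ball of radius $(d+1)R/d$ gives stretch one, average reconstruction error $R$, and $SP^*\le\kappa_dW/R$.*

*(b) For every $\kappa<\kappa_d$ there are finitely supported $P_0,P_1$ with $W>0$ such that every stochastic $f$ with stretch at most one and average reconstruction error at most $R$ satisfies*
$$SP^*(f)\ge\kappa W/R .$$
*The same distributions admit an unconstrained deterministic representation with $SP^*=0$ and average reconstruction error $W/2$.*

*Proof idea.* We place pairs of nearby records, one from each group, in a periodic pattern with many orientations. Averaging over translations produces a periodic representation. We prove that every periodic representation of stretch one is additive noise, and construct an adversary against all additive noise. □

With unrestricted stretch, Theorem 4 gives $SP^*\le7W/R$ in every dimension. Preserving individual fairness exactly therefore costs a factor $\Theta(\sqrt d)$.

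### 5.2 Larger Stretch

**Theorem 6** (Stochastic representations with stretch above one).

*(a) For any $P_0,P_1$, $L>1$ and $0<\epsilon<1$, some stochastic $f$ with stretch at most $L$ has $SP^*(f)\le\epsilon$ and average reconstruction error at most*
$$\frac{7W}{\epsilon}\Big(1+\frac{2\kappa_d}{L-1}\Big).$$

*(b) There is an absolute constant $C$ with the following property. If $L,R\ge1$ and $d\ge\exp(CL^2R^4)$, there are finitely supported $P_0,P_1$ with $W\le1$ such that every stochastic $f$ with stretch at most $L$ and average reconstruction error at most $R$ has $SP^*(f)\ge1/2$.*

*Proof idea.* For (a), we add noise and then apply Theorem 4. For (b), a record is the trace of a walk in a graph of large girth. Hiding its group requires altering coordinates near the end of the walk. The graph branches too quickly for a smooth representation to select them. □

With randomization, stretch $O(\sqrt d)$ thus suffices for dimension-free error, while no constant stretch does.

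## 6 Conclusion

The cost of fair representation learning for individual fairness can be unavoidable even for nearly identical groups. Deterministic cleaning needs stretch of order $d$. Stochastic cleaning needs none, but then pays a factor of order $\sqrt d$ in reconstruction error.

Our lower bounds are worst-case statements, and we do not bound the sizes of the finite populations in Theorems 1(c) and 5(b). Two quantitative gaps also remain. For small $\epsilon$, the stretch needed in Theorem 4 lies between orders $d/\epsilon$ and $d/\epsilon^2$. For fixed $L>1$, the price in Theorem 6 lies between orders $(\log d)^{1/4}$ and $\sqrt d$.

## References

Agarwal, S., and Deshpande, A. 2022. On the Power of Randomization in Fair Classification and Representation. *FAccT*.

Arzhantseva, G.; Guentner, E.; and Špakula, J. 2012. Coarse Non-Amenability and Coarse Embeddings. *Geometric and Functional Analysis* 22.

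Charikar, M.; Chekuri, C.; Goel, A.; Guha, S.; and Plotkin, S. 1998. Approximating a Finite Metric by a Small Number of Tree Metrics. *FOCS*.

Dwork, C.; Hardt, M.; Pitassi, T.; Reingold, O.; and Zemel, R. 2012. Fairness Through Awareness. *ITCS*.

Erdős, P., and Sachs, H. 1963. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Univ. Halle* 12.

Federer, H. 1969. *Geometric Measure Theory*. Springer.

Feldman, M.; Friedler, S.; Moeller, J.; Scheidegger, C.; and Venkatasubramanian, S. 2015. Certifying and Removing Disparate Impact. *KDD*.

Geng, Q.; Ding, W.; Guo, R.; and Kumar, S. 2019. Optimal Noise-Adding Mechanism in Additive Differential Privacy. *AISTATS*.

Gitiaux, X., and Rangwala, H. 2021. Learning Smooth and Fair Representations. *AISTATS*.

Gordaliza, P.; del Barrio, E.; Gamboa, F.; and Loubes, J.-M. 2019. Obtaining Fairness Using Optimal Transport Theory. *ICML*.

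Klein, P.; Plotkin, S.; and Rao, S. 1993. Excluded Minors, Network Decomposition, and Multicommodity Flow. *STOC*.

McNamara, D.; Ong, C. S.; and Williamson, R. C. 2019. Costs and Benefits of Fair Representation Learning. *AIES*.

Naor, A. 2021. Extension, Separation and Isomorphic Reverse Isoperimetry. arXiv:2112.11523.

Takáč, J. 2026. Perturbations of Measures and Sets Having Curves in d Directions. arXiv:2604.15887.

Villani, C. 2009. *Optimal Transport: Old and New*. Springer.

Willett, R. 2011. Property A and Graphs with Large Girth. *Journal of Topology and Analysis* 3.

Xu, S., and Strohmer, T. 2024. On the (In)Compatibility between Group Fairness and Individual Fairness. arXiv:2401.07174.

Zemel, R.; Wu, Y.; Swersky, K.; Pitassi, T.; and Dwork, C. 2013. Learning Fair Representations. *ICML*.

## A Summary of Costs and Benefits

Table 1: Worst-case guarantees

| Representation | Stretch | Result | Theorem |
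|---|---|---|---|
| Deterministic | $L$ | Minimax parity $1-(1-q)^d$ as $W\to0$ | 1 |
| Deterministic | $O(d/\epsilon^2)$ | Parity $\epsilon$ with error $7W/\epsilon$ | 4 |
| Stochastic | $1$ | Parity $\kappa_dW/R$ with error $R$, optimal constant | 5 |
| Stochastic | $O(\sqrt d)$ | Parity $\epsilon$ with error $O(W/\epsilon)$ | 6(a) |
| Stochastic | Constant | No dimension-free guarantee | 6(b) |

## B Theorem Proofs

We use two classical results (Federer 1969).

- *Kirszbraun's theorem:* a Lipschitz map from a subset of $\mathbb R^d$ to $\mathbb R^d$ extends to all of $\mathbb R^d$ with the same constant.
- *The area formula:* $\int_E|\det DT|=\int\#(E\cap T^{-1}(y))\,dy$ for Lipschitz $T:\mathbb R^n\to\mathbb R^n$ and measurable $E$.

### B.1 Proof of Theorem 1 (Minimax Cost of Smoothness)

**Lemma 1.** *Let $G\subseteq\mathbb B$ be Borel. Suppose $f:G\to\mathbb R^d$ is $L$-Lipschitz, takes finitely many values, and satisfies $|x-f(x)|\le\rho$. Then $\operatorname{vol}(G)\le(1-q)^dv_d$.*

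*Proof.* Fix $0<t<1/L$ and let $T(x):=x-tf(x)$. Since $|T(x)-T(y)|\ge(1-tL)|x-y|$, the map $T$ is injective. It is a translation on each of finitely many Borel pieces, so it preserves volume. Moreover,
$$|T(x)|\le(1-t)|x|+t|x-f(x)|. \tag{1}$$
Thus $T(G)$ lies in a ball of radius $1-t(1-\rho)$. Let $t\uparrow1/L$. □

*Part (a).* Let $A$ be the support of $P_1$, and let $f$ be $L$-Lipschitz outside $B$. Define
$$G:=\{x\in\mathbb B\setminus B:\ f(x)\in f(A),\ |x-f(x)|\le\rho\}. \tag{2}$$
The adversary $\mathbf 1_{f(A)}$ shows that $P_0(f(x)\notin f(A))\le SP^*(f)$. Hence
$$P_0(G)\ge1-SP^*(f)-P_0(B)-LR_\rho(f). \tag{3}$$
Apply Lemma 1 and take the infimum over $B$.

*Part (b).* If $W=0$, use the identity. Otherwise take parameters $0<\eta\le\rho$ and $s>0$, and put $\beta:=1-\rho+\eta$ and $\alpha:=\beta/L\le1$.

Let $\varphi$ be the continuous function with $\varphi(0)=0$ and $\varphi(t+s)=\varphi(t)+s$ that has slope $1/\alpha$ on $[0,\alpha s]$ and is flat on $[\alpha s,s]$. Such staircases are a standard way to concentrate a measure; see for example Takáč (2026). For $U$ uniform on $[0,s)^d$, set
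$$f_i(x):=\beta\big(\varphi(x_i+U_i)-U_i\big).$$
For each value of $U$, this map is $L$-Lipschitz. Since $|\varphi(t)-t|\le s$,
$$|x-f(x)|\le(\rho-\eta)|x|+s\sqrt d. \tag{4}$$
Take $s=\eta/\sqrt d$, so that $LR_\rho(f)=0$.

We have $f(x)=f(y)$ whenever $x_i+U_i$ and $y_i+U_i$ share a flat interval for every $i$. This event has probability
$$\prod_i\Big(1-\alpha-\frac{|x_i-y_i|}s\Big)_+\ge(1-\alpha)^d-\frac{\|x-y\|_1}s\ge(1-q)^d-d\eta-\frac{d|x-y|}\eta .$$
For an optimal coupling $(X_0,X_1)$ of the groups, $SP^*(f)\le p(f(X_0)\ne f(X_1)\mid U)$. Some value of $U$ therefore gives
$$SP^*(f)\le1-(1-q)^d+d\eta+dW/\eta .$$
Choose $\eta=\sqrt W$.

*Part (c).* Let $P_1$ be the image of the uniform distribution under rounding to a finite $w/2$-net of $\mathbb B$. Parts (a) and (b) give the limit.

For the last assertion, keep this $P_1$ and take finitely supported $P_0^n$ on $\mathbb B$ converging weakly to the uniform law $P_0$. Eventually $W_1(P_0^n,P_1)\le w$. Given any representations $f_n$ and exception sets $B_n$, define $G_n$ by (2), intersected with the support of $P_0^n$. Inequality (3) still holds, so it suffices to show that $\limsup P_0^n(G_n)\le(1-q)^d$.

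Pass to a subsequence realizing the upper limit, on which we may assume each $G_n$ is nonempty. The graphs of $f_n|_{G_n}$ are uniformly bounded finite sets. A further subsequence converges in Hausdorff distance. The limit is the graph of an $L$-Lipschitz map on a compact set $G\subseteq\mathbb B$, with at most $|A|$ values and displacement at most $\rho$.

Every closed neighbourhood of $G$ eventually contains $G_n$. Weak convergence gives $\limsup P_0^n(G_n)\le P_0(G)$, and Lemma 1 finishes the proof. □

### B.2 Proof of Theorem 2 (Cost for Average Reconstruction Error)

Define $G$ as in (2), but omit the condition involving $\rho$. Then
$$\theta:=P_0(G)\ge1-SP^*(f)-P_0(B).$$
For $0<t<1/L$, the map $T(x)=x-tf(x)$ is again injective and volume preserving on $G$.

Let $m:=\int|x|\,dP_0$. Among sets of a given volume, a centred ball minimizes the integral of $|x|$. Apply this to $T(G)$ and to $\mathbb B\setminus G$, and use $a^{1/d}\ge1+(\ln a)/d$:
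$$\frac1m\int_G|T(x)|\,dP_0\ge\theta^{1+1/d}\ge\theta+\frac{\theta\ln\theta}d,$$
$$\frac1m\int_G|x|\,dP_0\le1-(1-\theta)^{1+1/d}\le\theta-\frac{(1-\theta)\ln(1-\theta)}d .$$
Combining these with (1) gives
$$\frac1m\int_G|x-f(x)|\,dP_0\ge\theta+\frac{\theta\ln\theta+(1-t)(1-\theta)\ln(1-\theta)}{td}\ge\theta-\frac{\ln2}{td}.$$
Let $t\uparrow1/L$ and take the infimum over $B$. □

### B.3 Proof of Theorem 3 (Cost of a Dimension Mismatch)

Let $A$ be the support of $P_1$ and let $E:=f^{-1}(f(A))$. Since $f$ is Lipschitz, $f(A)$ is compact and has zero $(k+1)$-dimensional Hausdorff measure.

Choose $k+1$ input coordinates and $k+1$ output coordinates, and fix the other inputs. The resulting Lipschitz map of $\mathbb R^{k+1}$ sends the slice of $E$ to a null set. By the area formula, its Jacobian vanishes almost everywhere on that slice. By Fubini's theorem, every $(k+1)$-minor of $Df$ vanishes almost everywhere on $E$. At these points $Df$ has at most $k$ nonzero eigenvalues, each of modulus at most $L$.

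For $0<t<1/L$, the injective map $T(x)=x-tf(x)$ therefore has $|\det DT|\ge(1-tL)^k$ almost everywhere on $E$. Define $G$ by (2) with $B=\emptyset$, and write $z:=1-tL$. The area formula and (1) give
$$P_0(G)\le z^{-k}(1-q+qz)^d .$$
The choice $z=k(1-q)/(q(d-k))$ lies in $(0,1)$ and makes the right side $e^{-d\,\mathrm{KL}(k/d\|q)}$. Now use (3).

For the converse, take the staircase map of B.1 with $s=\eta/(2\sqrt d)$. Call a coordinate of $x$ *steep* if it lies outside the flat intervals. Define a rounding map $r$ by moving each coordinate to the midpoint of the flat interval in its period, with one exception: if $x$ has at most $k$ steep coordinates, leave those unchanged.

Let $P_1$ be the image of $P_0$ under $r$. It is supported on finitely many compact boxes of dimension at most $k$, and $W\le\eta/2$. Both groups lie in the ball of radius $1+\eta/2$, so (4) gives $LR_\rho(f)=0$.

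We have $f(r(x))=f(x)$ whenever $x$ has at most $k$ steep coordinates. Over the random shift, their number has law $\mathrm{Bin}(d,\alpha)$. Some shift therefore gives $SP^*(f)\le p(\mathrm{Bin}(d,\alpha)>k)$. Finally, $\alpha\to q$ as $\eta\to0$. □

### B.4 Proof of Theorem 4 (Linear Stretch Gives Dimension-Free Error)

We may assume $W>0$. Let $K$ be the union of the supports, and let $\gamma:=\epsilon W/(8d)$.

*Step 1: cells.* We use iterative ball partitioning (Charikar et al. 1998; Naor 2021). Draw centres $c_1,c_2,\dots$ independently and uniformly from a ball containing the $2W$-neighbourhood of $K$. Assign each $x\in K$ to the first centre within distance $W$. Almost surely this gives finitely many nonempty cells $C_i$.

Call $x$ *padded* if the first centre within $W+\gamma$ of it lies within $W-\gamma$. All points of $K$ within $\gamma$ of a padded point share its cell. Each $x$ is padded with probability
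$$\Big(\frac{W-\gamma}{W+\gamma}\Big)^d\ge1-\frac{2d\gamma}W=1-\frac\epsilon4 .$$
Fix centres for which the unpadded set $B$ satisfies $P_0(B)+P_1(B)\le\epsilon/2$.

*Step 2: clusters.* An optimal coupling of the groups induces a flow between centres, with net outflow $P_0(C_i)-P_1(C_i)$ at $c_i$ and Euclidean cost at most $3W$. Take an extreme minimum-cost flow with these net outflows. Its support is a forest, since flow around an undirected cycle could be perturbed in both directions.

We cut this forest at random depths, as in Klein, Plotkin, and Rao (1993). Root each tree, and let $D_i$ be the length of the tree path from the root to $c_i$. Put $\ell:=6W/\epsilon$ and draw $V$ uniformly from $[0,\ell)$. Delete each edge whose ends have different values of $\lfloor(D_i+V)/\ell\rfloor$. An edge of length $a$ is deleted with probability at most $a/\ell$. We may therefore fix $V$ so that the deleted edges carry total flow at most $\epsilon/2$.

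Let $f_0$ send all cells in a remaining component to that component's centre of least depth. Then
$$|x-f_0(x)|\le W+\ell\le\Delta:=7W/\epsilon .$$
The imbalance of a component is its net flow across deleted edges, and each such edge meets two components. Total variation is half the sum of the absolute imbalances, so $SP^*(f_0)\le\epsilon/2$.

*Step 3: extension.* Consider $u(x):=f_0(x)-x$ on $K\setminus B$. It is $1$-Lipschitz within each cell, and padded points in different cells are at least $\gamma$ apart. Hence $\operatorname{Lip}(u)\le2\Delta/\gamma=112d/\epsilon^2$.

Extend $u$ by Kirszbraun's theorem, and project its values onto the ball of radius $\Delta$. Then $f(x):=x+u(x)$ has the stated stretch and displacement. It agrees with $f_0$ on $K\setminus B$, so $SP^*(f)\le\epsilon$. □

### B.5 Proof of Theorem 5 (Optimal Constant at Stretch One)

*Part (a).* Let $N$ be uniform on the ball of radius $a=(d+1)R/d$. Then $\mathbb E|N|=R$, and using the same $N$ at two inputs shows that the stretch is one. Translating a ball by $y-x$ removes length at most $|x-y|$ from each parallel chord. Therefore
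$$TV(x+N,y+N)\le\frac{v_{d-1}a^{d-1}|x-y|}{v_da^d}=\frac{\kappa_d|x-y|}R. \tag{5}$$
Average (5) over an optimal coupling of the groups.

Part (b) rests on two lemmas.

**Lemma 2** (Rigidity). *Let $d\ge2$ and $\Lambda=\tau\mathbb Z^d$. For $x\in\mathbb R^d$, let $N_x$ be an integrable random vector whose law is $\Lambda$-periodic in $x$. If $x\mapsto x+N_x$ has stretch at most one, then the law of $N_x$ does not depend on $x$.*

*Proof.* Fix $x$ and $\lambda\in\Lambda\setminus\{0\}$, and put $e:=\lambda/|\lambda|$. The function
$$m(t):=\mathbb E\langle e,\,x+te+N_{x+te}\rangle$$
is $1$-Lipschitz and satisfies $m(t+|\lambda|)=m(t)+|\lambda|$. Hence $m(t)=m(0)+t$.

For $t>0$, an optimal coupling $(Z,Z')$ of the outputs at $x$ and $x+te$ obeys
$$t=\mathbb E\langle e,Z'-Z\rangle\le\mathbb E|Z'-Z|\le t .$$
Thus $Z'-Z$ is almost surely parallel to $e$. The jointly continuous function $\chi(x,\omega):=\mathbb E\exp(i\langle\omega,N_x\rangle)$ therefore satisfies
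$$\chi(x+t\lambda,\omega)=\chi(x,\omega)\quad\text{whenever }t\in\mathbb R,\ \lambda\in\Lambda,\ \omega\perp\lambda. \tag{6}$$

Let $c_k(\omega)$ be the Fourier coefficient of $\chi(\cdot,\omega)$ at frequency $2\pi k/\tau$, where $k\in\mathbb Z^d\setminus\{0\}$. Suppose $\omega\in\mathbb Q^d$ is not a multiple of $k$. The projection of $k$ onto $\omega^\perp$ is rational and nonzero. Some multiple of it is a vector $\lambda\in\Lambda$ with $\lambda\perp\omega$ and $\langle\lambda,k\rangle\ne0$. Then (6) forces $c_k(\omega)=0$.

Such $\omega$ are dense because $d\ge2$, so $c_k\equiv0$ by continuity. Hence $\chi$ does not depend on $x$. □

**Lemma 3** (An adversary for additive noise). *Let $m_d:=2v_{d-1}/(dv_d)$. For each $\eta>0$ there are $w\in(0,1)$, unit vectors $\theta_1,\dots,\theta_n$, and continuous functions $g_j:\mathbb R^d\to[-1,1]$ vanishing for $|u|\ge3$, such that for every $u$,*
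$$\frac1n\sum_j\big[g_j(u+w\theta_j)-g_j(u)\big]\ge w\big[m_d(2d-(d+1)|u|)-\eta\big].$$

*Proof.* Let $\theta$ be uniform on the unit sphere, so that $\mathbb E|\langle\theta,e\rangle|=m_d$ for each unit vector $e$. Define
$$b_\theta(u):=|u|(2-|u|)_+\operatorname{sign}\langle u,\theta\rangle\in[-1,1].$$
Then $\mathbb E[\theta\,b_\theta(u)]=m_d\,\xi(u)$, where $\xi(u):=(2-|u|)_+u$. This field is Lipschitz. Its divergence is $2d-(d+1)|u|$ for $|u|<2$ and zero for $|u|>2$, so it is at least $2d-(d+1)|u|$ almost everywhere.

Convolve $b_\theta$ with a smooth probability density supported within distance $\sigma<1$ of zero, obtaining $g_\theta$. Then
$$\mathbb E\langle\theta,\nabla g_\theta(u)\rangle\ge m_d\big(2d-(d+1)(|u|+\sigma)\big).$$
The map $\theta\mapsto b_\theta$ is continuous in $L^1$. Hence $(\theta,u)\mapsto\nabla g_\theta(u)$ is continuous with compact support, and so uniformly continuous.

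We can therefore approximate the expectation by a finite average, and the derivative by a difference quotient, both uniformly in $u$. Choose $\sigma$ and these approximations so that the total error is at most $\eta$. □

*Part (b).* Rescale so that $R=d/(d+1)$. Then $dm_d=2\kappa_d/R$. Choose $\eta>0$ with $dm_d-2\eta>2\kappa/R$, and apply Lemma 3. Then choose $D>8$ with $2R/(D-4)\le w\eta$.

Set $a_j:=jDe_1$, $\Lambda:=nD\mathbb Z^d$ and $\Lambda_M:=nD\{1,\dots,M\}^d$. With $j\le n$ and $\lambda\in\Lambda_M$, let $P_0^M$ be uniform on the points $a_j+\lambda$, and $P_1^M$ uniform on the points $a_j+\lambda+w\theta_j$. Distinct points $a_j+\lambda$ are at least $D$ apart, so $W=w$. Merging each pair at its midpoint gives exact parity with error $w/2$.

Suppose that for every $M$ some $f^M$ has stretch at most one, average error at most $R$, and $SP^*(f^M)<\kappa w/R$ on these distributions. We derive a contradiction.

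*Step 1: a periodic limit.* Let $\nu_x^M$ be the law of $f^M(x+\lambda)-x-\lambda$, with $\lambda$ uniform on $\Lambda_M$. These laws have three properties.

- Adding noise with law $\nu_x^M$ at $x$ has stretch at most one, by mixing couplings. In particular, $x\mapsto\nu_x^M$ is $2$-Lipschitz in $W_1$.
- Their first moments, averaged over the $2n$ points $a_j$ and $a_j+w\theta_j$, are at most $R$.
- For fixed $\lambda\in\Lambda$, we have $TV(\nu_x^M,\nu^M_{x+\lambda})=O(1/M)$.

The first two give tightness at each $x$ and equicontinuity. A diagonal argument yields a subsequence along which $\nu_x^M$ converges weakly for every $x$.

Both $W_1$ and first moments are lower semicontinuous under weak convergence, so the limit retains the first two properties. It is periodic by the third. By Lemma 2, it is the law of a single vector $N$, with $\mathbb E|N|\le R$.

*Step 2: the adversary.* Define
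$$\Gamma(z):=\sum_j\sum_{\lambda\in\Lambda}g_j(z-a_j-\lambda).$$
The summands have disjoint supports, so $\Gamma$ is continuous, periodic and bounded by one in absolute value. Apply the adversary $(1+\Gamma)/2$ to $f^M$ and pass to the limit:
$$J:=\frac1n\sum_j\mathbb E\big[\Gamma(a_j+w\theta_j+N)-\Gamma(a_j+N)\big]\le\frac{2\kappa w}R .$$
When $|N|\le D-4$, the bracket equals $g_j(N+w\theta_j)-g_j(N)$. Otherwise it differs from that quantity by at most two. Lemma 3 and Markov's inequality give
$$J\ge w(dm_d-\eta)-\frac{2R}{D-4}\ge w(dm_d-2\eta)>\frac{2\kappa w}R .$$
This is a contradiction, so some $M$ provides the required distributions. □

### B.6 Proof of Theorem 6 (Stochastic Representations with Stretch Above One)

*Part (a).* Assume $W>0$, and put $\Delta:=7W/\epsilon$. Let $N$ be uniform on a centred ball, with $\mathbb E|N|=R_0:=2\Delta\kappa_d/(L-1)$. Adding $N$ does not increase the earthmover distance between the groups. Theorem 4, applied to the noisy distributions, gives a map $f_1$ with displacement at most $\Delta$ such that $f(x):=f_1(x+N)$ has $SP^*(f)\le\epsilon$. The average error of $f$ is at most $R_0+\Delta$.

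If $\operatorname{Lip}(h)=c$, then $h\circ f_1=h+r$ with $|r|\le c\Delta$. By (5),
$$\operatorname{Lip}(h\circ f)\le c+2c\Delta\kappa_d/R_0=Lc .$$

*Part (b).* The data form a $\mathbb Z_2$-homology cover, a construction used by Arzhantseva, Guentner, and Špakula (2012). Step 2 adapts the non-amenability of graphs of large girth (Willett 2011).

*Step 1: the data.* Put $\delta:=1/(2304LR)$ and $n:=\lceil(16R/\delta)^2\rceil=O(L^2R^4)$. There is a $4$-regular graph of girth at least $5n$ with $e^{O(n)}$ vertices (Erdős and Sachs 1963). Let $H$ be its bipartite double cover, whose girth is at least as large. Fix a perfect matching of $H$, call its edges *long*, and call the other edges *short*.

Fix a vertex $v_*$. A *record* is an edge set $x$ whose boundary modulo two is $v_*+v(x)$ for some vertex $v(x)$, possibly $v_*$ itself. Embed records with one coordinate per edge. The coordinate is $1$ for a long edge in $x$, is $\delta$ for a short edge in $x$, and is $0$ otherwise. For large enough $C$ these coordinates fit in $\mathbb R^d$, and we pad with zeros.

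Let $X$ be a uniform record, and let $S$ be the parity of its number of long edges. Toggling an edge at $v(x)$ gives another record, and this move is reversible. Toggling the long edge matches the two groups at distance one. Hence $S$ is uniform and $W\le1$.

*Step 2: nearby long coordinates rarely move.* For a vector $u$ indexed by long edges, let $\Psi_e(u):=u_e^2/|u|$, with $\Psi(0):=0$. Then $\|\Psi(u)\|_1=|u|$. Differentiation and the Cauchy–Schwarz inequality show that $\|\Psi(u)-\Psi(u')\|_1\le3|u-u'|$.

Let $F_x$ be the expectation of $\Psi$ at the long coordinates of $f(x)-x$. Obtain $X'$ from $X$ by toggling a uniformly chosen short edge at $v(X)$. The pair $(X,X')$ is exchangeable, and its members have the same long coordinates. Therefore
$$\|F_X-F_{X'}\|_1\le3L\delta .$$

Let $\ell_x(e)$ be the graph distance from $v(x)$ to the nearer end of the long edge $e$. Define
$$\mu_j:=\mathbb E\sum_{e:\,\ell_X(e)=j}F_X(e).$$
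Since $\sum_j\mu_j\le R$, some $m\in\{n+1,\dots,2n\}$ has $\mu_m\le R/n$. Put $b_x(e):=(m-\ell_x(e))_+$.

If $\ell_x(e)\le m$, the girth condition implies that at most one of the three short moves takes $v(x)$ closer to $e$, and the others take it farther away. The mean of $b_x(e)-b_{x'}(e)$ over these moves is thus at least $1/3$ when $\ell_x(e)<m$, and at least $-1/3$ when $\ell_x(e)=m$. It is zero when $\ell_x(e)>m$.

Using $|b_X(e)-b_{X'}(e)|\le1$ and exchangeability,
$$3L\delta\ge\mathbb E\langle F_X-F_{X'},\,b_X-b_{X'}\rangle=2\,\mathbb E\langle F_X,\,b_X-b_{X'}\rangle\ge\frac23\Big(\sum_{j<m}\mu_j-\mu_m\Big).$$
Consequently
$$\sum_{j\le n}\mu_j\le\tfrac92L\delta+R/n. \tag{7}$$

*Step 3: the adversary.* Call $z$ *good for* $x$ if $|z-x|\le8R$ and $|z_e-x_e|<1/2$ for every long edge with $\ell_x(e)\le n$.

For $z=f(X)$, the first condition fails with probability at most $1/8$. If only the second fails, the sum of $\Psi_e$ over these nearby edges is at least $1/(32R)$. By (7), this has probability at most
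$$32R\big(\tfrac92L\delta+R/n\big)\le1/8 .$$
Thus $f(X)$ is good for $X$ with probability at least $3/4$.

Suppose $z$ is good for two records $x$ and $y$. Then $|x-y|\le16R$, so their symmetric difference has at most $n$ edges. It contains no cycle and has boundary $v(x)+v(y)$. It is therefore empty or a path between these vertices.

A long edge $e$ on this path would be within distance $n$ of both ends. Then $z_e$ would be strictly within $1/2$ of both $0$ and $1$, which is impossible. Hence $x$ and $y$ belong to the same group.

Let the adversary accept exactly those outputs that are good for some record of group one. It identifies $S$ whenever $f(X)$ is good for $X$. Its two conditional error probabilities sum to at most $1/2$, so $SP^*(f)\ge1/2$. □
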